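# Imitation in Tabular MDPs: Can a Sparse Reward Be Exploited in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piot, Geist and Pietquin bounded the loss of imitation by classification through a concentration coefficient $C_\nu$, and observed that estimating a reward works better when the reward is sparse. This paper measures how far sparsity can improve their bound. We keep their model of $N$ independent state-action pairs, with an optimal expert, rewards in $[0,1]$, and dynamics given as an explicit table on $S$ states. Our lower bound assumes that Goldreich's function, with suitable sensitive predicates, is one-way at every polynomial output length. For any $\delta\in(0,1)$, any $C>1$ and any discount factor $\gamma$ close enough to 1, every polynomial-time learner then has worst-case loss $\Omega(\min\{1,S^{1-\delta}/N\})$ on problems with $C_\nu\le C$ and at most $S^\delta$ nonzero rewards. Unlimited computation achieves $O(S^\delta/N)$ on the same hard instances. For $C\ge2$, the lower bound matches the classification bound in all parameters, up to a factor $O(S^\delta)$. In contrast, when $C_\nu=1$, we prove unconditionally that a polynomial-time learner achieves loss $O(k/((1-\gamma)^4N))$ with $k$ nonzero rewards, whatever the number of states.

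## 1 Introduction

This paper studies what an apprentice gains by knowing that the expert optimizes a sparse reward in a Markov Decision Process (MDP). In Apprenticeship Learning (AL) reduced to classification, the apprentice predicts the expert's actions. In Inverse Reinforcement Learning (IRL), it estimates a reward and optimizes it. Piot, Geist and Pietquin [15] compared the two approaches. Their bounds favor classification, but their experiments favor IRL when the reward is sparse or depends only on the state. They left open a theoretical account of this effect.

Counting suggests one. A tabular classifier has one action to learn per state, whereas a reward with $k$ nonzero entries has only $k$ locations and $k$ values. Moreover, when the dynamics is given as a table, optimizing a reward is easy. One may therefore expect an efficient method whose sample size is governed by $k$. Does such a method exist?

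First, we show under a standard cryptographic assumption that it does not, in the sampling model of [15]. For long enough horizons, polynomial-time learners need almost as many demonstrations as a classifier in the worst case. This holds for any fixed bound $C>1$ on the concentration coefficient. Then, we check that the obstacle is computational, as exhaustive search solves the same instances from few demonstrations. Finally, we show that the answer is positive when states are drawn from a stationary distribution of the expert. In that case, the unknown location of a nonnegative sparse reward does not even cost a logarithm of the number of states.

## 2 Background and Notations

### 2.1 Markov Decision Process

We write $[n]=\{1,\dots,n\}$ and $\oplus$ for addition modulo 2. Inequalities between vectors are componentwise.

A finite MDP is a tuple $\{\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\}$, with $S=|\mathcal S|$ and horizon $H=1/(1-\gamma)$. Throughout, $\mathcal R\in[0,1]^{\mathcal S\times\mathcal A}$. The reward is *$k$-sparse* if it has at most $k$ nonzero entries, in which case $\|\mathcal R\|_1\le k$. A policy $\pi$ has transition matrix $P_\pi$ and value function $v^\pi_{\mathcal R}$. The optimal value and action-value functions are $v^*_{\mathcal R}$ and $\mathcal Q^*_{\mathcal R}$.

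Let $\nu$ be a distribution on $\mathcal S$ with full support. Let $d^\pi$ be the normalized discounted state-action occupancy of $\pi$ started from $\nu$. The loss of $\pi$ is

$$L_{\mathcal R}(\pi)=\mathbb E_\nu[v^*_{\mathcal R}-v^\pi_{\mathcal R}]=H\,\mathbb E_{(s,a)\sim d^\pi}[v^*_{\mathcal R}(s)-\mathcal Q^*_{\mathcal R}(s,a)].\tag{1}$$

Occupancies form a polytope defined by the Bellman flow equations. Every occupancy, even that of a non-stationary policy, is realized by the stationary policy obtained by normalizing it in each state [16].

### 2.2 AL and IRL

The expert $\pi_E$ is an optimal stationary policy. The data set $D_E$ consists of $N$ independent pairs with law $\mu_E(s,a)=\nu(s)\pi_E(a|s)$. Following [15], let

$$c_\nu(t)=\max_s\frac{(\nu^TP^t_{\pi_E})(s)}{\nu(s)},\qquad C_\nu=(1-\gamma)\sum_{t\ge0}\gamma^tc_\nu(t).$$

Then $d^{\pi_E}\le C_\nu\mu_E$, and $C_\nu=1$ exactly when $\nu$ is stationary for the expert.

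Theorem 1 of [15] states that a classifier with error $\epsilon_C$ has loss at most $2C_\nu H^2\|\mathcal R\|_\infty\epsilon_C$. For a deterministic expert, memorizing the data gives $\mathbb E[\epsilon_C]\le\sum_s\nu(s)(1-\nu(s))^N\le S/(eN)$. The resulting policy $\pi_C$ thus satisfies

$$\mathbb E[L_{\mathcal R}(\pi_C)]\le\min\Big\{H,\ \frac{C_\nu H^2S}{N}\Big\}.\tag{2}$$

A *learner* is a randomized algorithm that receives $D_E$, $\gamma$ and the full rational tables of $\mathcal P$ and $\nu$. It outputs the table of a stationary, possibly stochastic, policy $\hat\pi$. It is *efficient* if its running time is polynomial in the input length and in $H$. An efficient learner may thus simulate non-expert trajectories and solve the MDP exactly for polynomially many rewards. It need not output a reward.

### 2.3 Goldreich's Function

Let $F:\{0,1\}^q\to\{0,1\}$ and $z\in\{0,1\}^n$. An *$F$-sample* of $z$ is a uniformly random tuple $(j_0,j_1,\dots,j_q)$ of distinct indices, together with the bit

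$$z_{j_0}\oplus F(z_{j_1},\dots,z_{j_q}).$$

We call $j_0$ the *head* and $(j_1,\dots,j_q)$ the *tail*.

**Assumption 1.** *For every integer $r\ge2$ there exist $q\ge1$ and $F$ with the following property. No randomized polynomial-time algorithm, given $n^r$ independent $F$-samples of a uniform $z$, finds a string consistent with all of them with probability at least $1/2$ for all large $n$.*

This is the one-wayness of Goldreich's function [8] with polynomial output length and a sensitive predicate. It is the hypothesis from which Applebaum [1] builds local pseudorandom generators, which are a common basis for hardness of learning [6, Sec. 2.2]. The XOR-MAJ predicates of [3] are the usual candidates. Only Th. 1 relies on it.

## 3 Theoretical Study

This section states the lower bound, then the upper bounds that delimit it, and compares them with earlier results. The hard instances are described in Sec. 4 and the proofs are in the appendix.

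### 3.1 A Lower Bound for Efficient Learners

The parameters $\gamma$, $C$ and $N$ below may be constants or functions of $S$. We call them *admissible* if they are rational and computable in time polynomial in $S$, and if $H$ and $N$ are polynomially bounded in $S$.

**Theorem 1.** *Under Assumption 1, for every $\delta\in(0,1)$ there is a rational $\lambda>0$ such that the following holds. Let $\gamma$, $C>1$ and $N$ be admissible, put $\kappa=\min\{1,C-1\}$, and suppose that $1-\gamma\le\lambda\kappa$. For every efficient learner and infinitely many $S$, there is an instance with $S$ states such that*

$$\mathbb E[L_{\mathcal R}(\hat\pi)]\ \ge\ \lambda\kappa\,\min\Big\{H,\ \frac{CH^2S^{1-\delta}}{N}\Big\}.$$

*This instance has two actions, a state-only $S^\delta$-sparse reward, a deterministic optimal expert, and $c_\nu(t)\le C$ for all $t$. Its reward belongs to a known set $\mathfrak R$ with $1+\ln|\mathfrak R|\le S^\delta$.*

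For $C\ge2$, the lower bound is within a factor $S^\delta/\lambda$ of (2). Thus the two reward shapes that favor IRL in [15], even when combined, leave efficient learners with almost the worst-case rate of classification.

The instances have absorbing states, whereas [15] assumes irreducible chains. This difference is harmless. Set $\gamma'=(1+\gamma)/2$ and restart from $\nu$ with probability $1-\gamma/\gamma'$ at each step, which makes all transition probabilities positive. With discount $\gamma'$, each value function $v$ becomes $v+\mathbb E_\nu[v]$. So optimal policies are unchanged, while losses and horizon double. The new state distributions are mixtures of the $\nu^TP_{\pi_E}^t$. Hence Th. 1 also holds for irreducible MDPs, with $\lambda$ halved.

### 3.2 Two Reference Upper Bounds

The next bounds follow from standard arguments, and we include them for comparison. The first is in the spirit of [11,17], and the second uses occupancy matching [21].

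**Proposition 1.**

*(i) If $\mathcal R$ belongs to a known finite set $\mathfrak R$, a learner with unlimited computation achieves*
$$\mathbb E[L_{\mathcal R}(\hat\pi)]\le C_\nu H^2\,\frac{1+\ln|\mathfrak R|}{N}.$$

*(ii) If $\mathcal R$ is $k$-sparse and $k$ is known, an efficient learner achieves*
$$\mathbb E[L_{\mathcal R}(\hat\pi)]\le 2H\Big(C_\nu-1+\sqrt{k/N}\Big).$$

By (i), the instances of Th. 1 can be learned with loss $CH^2S^\delta/N$. For fixed $C$ and $\delta<1/2$, requiring polynomial time therefore multiplies the sample size by a factor of order at least $S^{1-2\delta}$.

By (ii), the factor $\kappa$ in Th. 1 is necessary. When $S^\delta/\kappa^2\le N\le S^{1-\delta}$, occupancy matching has loss at most $4\kappa H$, and Th. 1 gives at least $\lambda\kappa H$. Over this whole range of sample sizes, and under the hypotheses of Th. 1, no efficient learner improves on occupancy matching by more than a constant factor in the worst case.

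### 3.3 The Stationary Case

**Theorem 2.** *There is an efficient learner, which needs no knowledge of the size or location of the reward's support, with the following guarantee. If the expert is optimal for $\mathcal R\in[0,1]^{\mathcal S\times\mathcal A}$ and $c_\nu(1)\le1+\frac{1-\gamma}{2}$, in particular if $C_\nu=1$, then*

$$\mathbb E[L_{\mathcal R}(\hat\pi)]\le\frac{1000\,H^4\,\|\mathcal R\|_1}{N}.$$

Together, the two theorems locate the transition. Fix $\delta<1/2$ and a rational $\gamma\ge1-\lambda$, and consider $S^\delta$-sparse problems with $\sup_tc_\nu(t)\le C$. For $C=1+\frac{1-\gamma}{2}$, polynomial time gives the rate $S^\delta/N$. For $C=1+\frac{1-\gamma}{\lambda}$, under Assumption 1, it cannot beat the order $\min\{1,S^{1-\delta}/N\}$.

### 3.4 Comparison with Earlier Bounds

Rajaraman et al. [17,18] prove information-theoretic lower bounds for tabular imitation, including bounds linear in $S$ with known dynamics and unrestricted rewards. By Prop. 1(i), no argument of that kind can establish Th. 1 for small $\delta$.

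The closest computational result is that of Rohatgi et al. [19], on imitation with a misspecified class of autoregressive policies. Computational lower bounds for reinforcement learning [9,13] concern state spaces too large to enumerate. In Th. 1, the model is well specified, the learner reads the whole MDP, and planning is easy. We know of no earlier gap between statistical and efficient sample complexity for imitation under these conditions.

Fast rates based on a reward class are known for contextual bandits [7,11] and for entropy-regularized IRL [20]. They involve the cardinality, entropy or dimension of the class, which grows with $S$ when the support is unknown. Occupancy matching avoids $S$, but its rate is $N^{-1/2}$. Th. 2 has the rate $1/N$ with no dependence on $S$ or $|\mathcal A|$, at the price of a higher power of $H$.

## 4 The Hard Instances

The reward encodes a secret string $z$, and the MDP consists of many cells of constant size. In each cell, the agent holds a guess about a few bits of $z$ and is paid according to its accuracy. The difficulty is that optimal actions normally reveal linear inequalities on the reward, and these are easy to exploit. We design the dynamics so that *every* optimal action in a cell is a bit of an encoding whose individual bits are masked, as in circuits protected against probing [10].

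Fix $\delta$, and let $p=\lceil2/\delta\rceil\ge3$ and $m=n^p$. Take $q$ and $F$ from Assumption 1 with $r=p+2$.

### 4.1 The Encoding

Choose a prime $K\ge\max\{q,3p\}$ and let $w=qK^2$. Split the positions $[w]$ into $K^2$ blocks of size $q$, indexed by $\mathbb F_K^2$. Since $w\le K^3$, we can give each position $j$ its own polynomial of degree at most 2 over $\mathbb F_K$, as in the designs of [14]. Its graph $I_j$ is a set of $K$ blocks, and $|I_j\cap I_{j'}|\le2$ for $j\ne j'$.

The encoding $G(y)$ of a word $y\in\{0,1\}^w$ has one coordinate per block $B$ and one per position $j$:

$$G_B(y)=F(y_B),\qquad G_j(y)=y_j\oplus\bigoplus_{B\in I_j}F(y_B).$$

It has $\ell=K^2+w$ coordinates, and it is injective because $y_j=G_j(y)\oplus\bigoplus_{B\in I_j}G_B(y)$.

A *wiring* is a tuple $x$ of $w$ distinct indices in $[n-1]$, and $z_x$ is the corresponding subword of $z$.

**Lemma 1.** *Suppose that $z_n$ is known, and let $O$ be a set of at most $p$ coordinates of $G$. From an expected number $O(n)$ of $F$-samples of $z$, one can generate a uniform wiring $x$ together with the bits $G_i(z_x)$, $i\in O$.*

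### 4.2 The MDP

An instance is specified by $z$ and by wirings $x^1,\dots,x^m$. Write $u^g=z_{x^g}$, and set

$$M=2^w,\qquad\sigma=\frac1{2w},\qquad\eta=\frac{\kappa\sigma}{256\,\ell},\qquad\beta=\frac{\eta\sigma}{32M\ell},\qquad\lambda=\frac{\sigma\beta}{6144\,Mq\,\kappa}.$$

Since $\beta$ is proportional to $\kappa$, the constant $\lambda$ depends only on $\delta$. The hypothesis $1-\gamma\le\lambda\kappa$ implies

$$1-\gamma\le\beta\sigma/8.\tag{3}$$

The actions are $0$ and $1$. There are four kinds of states:

- The *key states* $(j,b)\in[n]\times\{0,1\}$ are absorbing. Their reward is $1$ if $z_j=b$ and $0$ otherwise.
- The *exit* is absorbing, with reward $1-\sigma$.
- The *test states* $(g,y,i)$ consist of a cell $g\in[m]$, a guess $y\in\{0,1\}^w$ and a coordinate $i$ of $G$. Their reward is $0$.
- The *source* has reward $0$. The agent stays there with probability $\gamma$, and otherwise moves to a uniform test state.

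Actions matter only in test states, and elsewhere the expert plays $0$. In $(g,y,i)$, the action $a$ has one of two effects, where $i'$ denotes a fresh uniform coordinate.

- If $a=G_i(y)$, the agent *accepts* the guess. With probability $\beta$, it moves to the key state $(x^g_j,y_j)$ for a uniform $j\in[w]$. Otherwise it moves to $(g,y,i')$.
- If $a\ne G_i(y)$, the agent *rejects* the guess, and a uniform word $y'$ is drawn. If $G_i(y')=a$, the agent moves to $(g,y',i')$ with probability $\eta$. In all other cases it moves to the exit.

To define $\nu$, put

$$\omega=\min\Big\{\frac\kappa{16},\ \frac{\beta CHm}{4nN}\Big\},\qquad\zeta=\frac{4\omega}{\beta CH}.$$

Then $N\zeta\le m/n$, and $\zeta\le\omega$ by (3). The source has mass $\omega$, and the test states share the mass $\zeta$ equally. If $\deg(j)$ is the number of wirings containing $j$, then

$$\nu(j,b)=\frac18\Big(\frac{\deg(j)}{mw}+\frac1n\Big).$$

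The key states have total mass $1/2$. The exit receives the remaining mass, which is at least $3/8$.

Neither $\mathcal P$ nor $\nu$ depends on $z$. We have $S=mM\ell+2n+2$, so $S^\delta\ge n^2$. The reward is $(2n+2)$-sparse and belongs to a known set of size $2^n$. For large $n$, the reward therefore meets the requirements of Th. 1, and $m/n\ge S^{1-\delta}$.

### 4.3 Properties of the Instances

**Lemma 2.** *The unique optimal action in $(g,y,i)$ is $G_i(u^g)$, whatever the guess $y$.*

**Lemma 3.** *For all $t$, $c_\nu(t)\le C$.*

Given a stationary policy $\pi$, let $\hat u^g$ be a guess $y$ that minimizes the probability that $\pi$ rejects in $(g,y,i)$, averaged over $i$. Let $\mathrm{err}(\pi)$ be the fraction of cells with $\hat u^g\ne u^g$.

**Lemma 4.** *Every stationary policy satisfies $L_{\mathcal R}(\pi)\ge\dfrac{\omega H\sigma}{12M}\,\mathrm{err}(\pi)$.*

With high probability, no cell receives more than $p$ demonstrations. By Lemmas 1 and 2, the data set can then be produced from $F$-samples. By Lemma 4, a good policy reveals most of the words $u^g$, which is enough to recover $z$.

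## 5 Conclusion and Perspectives

We asked how far a sparse reward can improve the classification bound of [15], for an optimal expert and known dynamics. With stationary sampling and nonnegative rewards, the number of states can be replaced in polynomial time by the number of nonzero rewards, at the cost of a factor $H^2$. For any fixed concentration bound above 1 and a long enough horizon, Assumption 1 rules out any polynomial saving in the number of states. Estimating a reward can then be hard although optimizing it is easy.

The lower bound is conditional, its constant $\lambda$ is very small, and it concerns the worst case with independent pairs. It does not contradict the experiments of [15], which use random MDPs and trajectories. It would be interesting to obtain it from weaker assumptions, and to know whether $H^4$ can be lowered to $H^2$ in Th. 2.

## Appendix A: Proof of Th. 1

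### Proof of Lemma 1

For each position $j\in O$, choose a *private* block $B(j)\in I_j$ such that:

- (a) $B(j)$ is not one of the block coordinates in $O$;
- (b) $B(j)\notin I_{j'}$ for every other position $j'\in O$;
- (c) $B(j)$ contains no position of $O$.

The position $j$ excludes at most one block of $I_j$, and each other element of $O$ excludes at most three. As $3p-2<K$, a choice exists. The private blocks are distinct by (b).

Fill the wiring block by block, starting with the non-private blocks. For such a block $B$, draw samples until the head is $n$ and the tail avoids all indices already used. Take this tail as $x_B$. Since $z_n$ is known, the sample gives $F(z_{x_B})$.

For a private block $B(j)$, the index $x_j$ is already defined, by (c). Draw samples until the head is $x_j$ and the tail avoids $n$ and all indices already used. Take this tail as $x_{B(j)}$. The sample gives $z_{x_j}\oplus F(z_{x_{B(j)}})$. This use of a linear term to encrypt a bit of the key follows [2].

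Each tail is uniform among the tuples of distinct unused indices of $[n-1]$, so $x$ is uniform. For large $n$, each draw succeeds with probability at least $1/(2n)$, so at most $2nK^2$ samples are used in expectation. The block coordinates in $O$ are known by (a). For a position $j\in O$, the blocks of $I_j$ other than $B(j)$ are non-private by (b), so $G_j(z_x)$ is known too. ∎

### Proof of Lemma 2

Fix a cell and drop $g$ from the notation. Put $\alpha=1-\gamma$ and $W=\alpha v^*_{\mathcal R}-(1-\sigma)$. Then $W\in[\sigma-1,\sigma]$, and $W$ vanishes at the exit. Let $\bar W(y)$ be the mean of $W(y,i)$ over $i$.

The mean of $W$ over the key states reached from $y$ is $\rho(y)=\sigma-\mathrm{dist}(y,u)/w$, where dist is the Hamming distance. Thus $\rho(u)=\sigma$, and $-1\le\rho(y)\le-\sigma$ for $y\ne u$. After accepting and after rejecting, the expected values of $W$ are

$$\mathrm{acc}(y)=\beta\rho(y)+(1-\beta)\bar W(y),\qquad\mathrm{rej}(y,i)=\frac\eta M\sum_{y':\,G_i(y')\ne G_i(y)}\bar W(y').$$

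The Bellman equation reads $W(y,i)=\gamma\max\{\mathrm{acc},\mathrm{rej}\}-\alpha(1-\sigma)$. As both quantities lie in $[\sigma-1,\sigma]$,

$$\max\{\mathrm{acc}(y),\mathrm{rej}(y,i)\}-\alpha\ \le\ W(y,i)\ \le\ \max\{\mathrm{acc}(y),\mathrm{rej}(y,i)\}.\tag{4}$$

For the correct guess, (4) gives $\bar W(u)\ge\beta\sigma+(1-\beta)\bar W(u)-\alpha$. By (3),

$$\bar W(u)\ge\sigma-\alpha/\beta\ge7\sigma/8.\tag{5}$$

Hence $\Gamma=\eta\bar W(u)/M$ lies in $[28\ell\beta,32\ell\beta]$.

Let $Z=\max_{y\ne u}|\bar W(y)|$. Separating the term $y'=u$ shows that, for all $y$ and $i$,

$$\big|\mathrm{rej}(y,i)-\Gamma\,\mathbf 1[G_i(y)\ne G_i(u)]\big|\le\eta Z.\tag{6}$$

Take $y\ne u$. By (4) and (6), $-\eta Z-\alpha\le\bar W(y)\le\max\{\mathrm{acc}(y),\Gamma+\eta Z\}$. If $\bar W(y)>0$, then $\mathrm{acc}(y)<\bar W(y)$. So in every case $\bar W(y)\le\Gamma+\eta Z$. Since $\alpha\le\Gamma$, we get $Z\le\Gamma+\eta Z$. Therefore $Z\le2\Gamma$ and

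$$\eta Z\le64\eta\ell\beta\le\varepsilon,\qquad\text{where }\varepsilon=\sigma\beta/4.$$

Since $G$ is injective, some coordinate distinguishes $y$ from $u$. So (4) and (6) also give

$$\bar W(y)\ge\Gamma/\ell-\varepsilon-\alpha\ge26\beta\qquad(y\ne u).\tag{7}$$

We can now compare the two actions.

- If $y=u$, then $\mathrm{acc}\ge7\sigma/8>\varepsilon\ge\mathrm{rej}$.
- If $y\ne u$ and $G_i(y)=G_i(u)$, then $\mathrm{acc}\ge-\beta+13\beta>\varepsilon\ge\mathrm{rej}$.
- If $G_i(y)\ne G_i(u)$, then $\mathrm{acc}\le-\beta\sigma+\Gamma+\varepsilon<\Gamma-\varepsilon\le\mathrm{rej}$.

In each case, the strictly better action is $G_i(u)$. ∎

### Proof of Lemma 3

Run the expert from $\nu$. The mass of the source decreases. The total mass that can ever flow into absorbing states is $\omega+\zeta\le\kappa/8$, and it passes in equal parts through the $m$ cells. So a key state $(j,b)$ gains at most $\frac\kappa8\cdot\frac{\deg(j)}{mw}\le\kappa\,\nu(j,b)$. The exit gains at most $\kappa/8$, which is less than $\kappa$ times its initial mass. On these states, the ratio to $\nu$ is at most $1+\kappa\le C$.

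In a given cell, the ratio at time $t$ in $(y,i)$ does not depend on $i$. Call it $h_t(y)$, and let $b_t=\max_{y\ne u}h_t(y)$. At each step, the source adds at most $(1-\gamma)\omega/\zeta=\beta C/4$ to each ratio.

By Lemma 2, the expert never rejects $u$, and it rejects any other guess on at least one coordinate. A rejection leads to a given guess with probability at most $\eta/M$. Since $\eta\le1/(2\ell)$,

$$b_{t+1}\le\Big(1-\frac1{2\ell}\Big)b_t+\frac{\beta C}4,\qquad h_{t+1}(u)\le(1-\beta)h_t(u)+\eta b_t+\frac{\beta C}4.$$

As $b_0=1$, the first recursion gives $b_t\le\max\{1,\ell\beta C/2\}\le C$. It also gives $b_t\le(1-\frac1{2\ell})^t+\ell\beta C/2$. Substituting this in the second recursion,

$$h_{t+1}(u)\le(1-\beta)h_t(u)+\beta\,\frac C2+\eta\Big(1-\frac1{2\ell}\Big)^t.$$

Therefore $h_t(u)\le\max\{1,C/2\}+2\ell\eta\le\max\{1,C/2\}+\kappa\le C$. ∎

### Proof of Lemma 4

Fix a cell, and define $\bar W^\pi$ as above with $v^\pi_{\mathcal R}$ in place of $v^*_{\mathcal R}$. Let $o(y)$ be the mean rejection probability of $\pi$ at the guess $y$. Started at $y$ with a uniform coordinate, the agent reaches a key state before any rejection with probability

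$$f(y)=\frac{(1-o(y))\beta}{o(y)+(1-o(y))\beta}.$$

Rewards are nonnegative and occur only in absorbing states. So $(1-\gamma)v^\pi_{\mathcal R}$ is at most the expected reward of the absorbing state reached. After a rejection, this expectation is at most $1-\sigma+\eta\sigma$. Hence

$$\bar W^\pi(y)\le f(y)\rho(y)+\eta\sigma.$$

Suppose that $\hat u\ne u$. There are two cases.

- If $o(u)\ge\beta$, then $f(u)\le1/2$, and (5) gives $\bar W(u)-\bar W^\pi(u)\ge\sigma/4$.
- Otherwise $o(\hat u)<\beta$, so $f(\hat u)\ge\frac{1-\beta}{2-\beta}\ge\frac13$, and (7) gives $\bar W(\hat u)-\bar W^\pi(\hat u)\ge\sigma/4$.

The difference $v^*_{\mathcal R}-v^\pi_{\mathcal R}$ is nonnegative everywhere, so its mean over all test states is at least $H\sigma\,\mathrm{err}(\pi)/(4M)$. For any policy, the value of the source is $\frac\gamma{1+\gamma}$ times the mean value of the test states, and $\frac\gamma{1+\gamma}\ge\frac13$. The source has mass $\omega$, which gives the claim. ∎

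### The Reduction

Suppose that, for all large $n$, an efficient learner has expected loss below the bound of Th. 1 on every instance of Sec. 4. Since $\beta\le\kappa/4$ and $m/n\ge S^{1-\delta}$,

$$\omega H\ge\frac\beta4\min\Big\{H,\ \frac{CH^2S^{1-\delta}}N\Big\}.$$

Lemma 4 then gives, on every instance,

$$\mathbb E[\mathrm{err}(\hat\pi)]\le\frac{48M\lambda\kappa}{\sigma\beta}=\frac1{128q}.\tag{8}$$

We recover $z$ from $n^{p+2}$ $F$-samples, of which $n^3$ are set aside for the last step. Assume for now that $z_n$ is known.

*Simulating the demonstrations.* For each of the $N$ demonstrations, first draw whether it is a test state and, if so, which one. This law does not depend on the wirings. Abort if some cell receives more than $p$ demonstrations. This has probability at most

$$m\,(N\zeta/m)^{p+1}\le n^p\,n^{-(p+1)}=1/n.$$

Otherwise, apply Lemma 1 to each cell, with fresh samples and with $O$ the set of coordinates drawn in that cell. This produces independent uniform wirings and, by Lemma 2, the expert's actions in the sampled test states. It uses $O(n^{p+1})$ samples in expectation, so the supply runs out with probability $O(1/n)$.

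Now write down $\mathcal P$ and $\nu$. Draw the remaining demonstrations from $\nu$ conditioned on the non-test states, with action $0$. Up to an event of probability $o(1)$, this is exactly the experiment in which the wirings are uniform and $D_E$ is a true data set for the secret $z$.

*Obtaining an approximate secret.* Run the learner and compute the words $\hat u^g$. By (8) and Markov's inequality, $\mathrm{err}(\hat\pi)\le1/(32q)$ with probability at least $3/4-o(1)$.

For $j<n$, let $\tilde z_j$ be the majority of the bits $\hat u^g_1$ over the cells with $x^g_1=j$, and let $\tilde z_n=z_n$. By a Chernoff bound, with probability $1-o(1)$ each $j<n$ has at least $m/(2n)$ such cells. Each wrong bit of $\tilde z$ then requires at least $m/(4n)$ wrongly decoded cells, and these sets of cells are disjoint. So $\tilde z$ has at most $n/(8q)$ wrong bits.

*Correcting it.* We finish with a self-correction step, as in [5]. A reserved sample with head $j$, tail $T$ and bit $b$ casts the vote $b\oplus F(\tilde z_T)$ for $z_j$. The vote is correct unless $T$ meets a wrong bit, which has probability at most $\frac{n}{8(n-1)}\le\frac14$. With probability $1-o(1)$, every $j$ receives at least $n^2/2$ independent votes and every majority is correct.

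Finally, run the procedure for both values of $z_n$, stopping the learner at its polynomial time bound. Output a candidate consistent with all the samples, if there is one. The parameters are admissible, so the total time is polynomial in $n$. The success probability is at least $3/4-o(1)$, which contradicts Assumption 1.

The loss bound therefore holds on some instance for infinitely many $n$. The other properties in Th. 1 follow from Sec. 4.2 and Lemmas 2 and 3. ∎

## Appendix B: Proof of Prop. 1

(i) Let $\mathfrak V\subset\mathfrak R$ be the set of rewards for which all demonstrated actions are optimal. It contains $\mathcal R$. The learner minimizes $\max_{r\in\mathfrak V}L_r(\pi)$. Let $e_r$ be the $\mu_E$-probability of a pair that is not optimal for $r$. Then

$$L_{\mathcal R}(\hat\pi)\overset{(a)}{\le}\max_{r\in\mathfrak V}L_r(\pi_E)\overset{(b)}{\le}C_\nu H^2\max_{r\in\mathfrak V}e_r.$$

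Step (a) uses that $\pi_E$ is a candidate in the minimization. Step (b) uses (1) and $d^{\pi_E}\le C_\nu\mu_E$. By a union bound, the last maximum exceeds $x$ with probability at most $\min\{1,|\mathfrak R|e^{-Nx}\}$. Integrating over $x$ gives the result.

(ii) Let $\hat\mu$ be the empirical distribution of $D_E$, and define

$$\|x\|_{(k)}=\max\{|\langle r,x\rangle|:\ 0\le r\le1,\ \|r\|_1\le k\}.$$

The learner minimizes $\|\hat\mu-d^\pi\|_{(k)}$ by linear programming. By the triangle inequality, $L_{\mathcal R}(\hat\pi)\le2H\|\hat\mu-d^{\pi_E}\|_{(k)}$.

Since $d^{\pi_E}\le C_\nu\mu_E$ and both are probability vectors, $\|d^{\pi_E}-\mu_E\|_{(k)}\le C_\nu-1$. Moreover, $\mathbb E\|\hat\mu-\mu_E\|_{(k)}\le\sqrt k\,\mathbb E\|\hat\mu-\mu_E\|_2\le\sqrt{k/N}$. ∎

## Appendix C: Proof of Th. 2

The learner builds a non-stationary policy by adding one decision rule at a time in front of the current policy, as in [4]. Each rule matches feature counts perturbed by exponential noise. The analysis combines a leave-one-out argument with the density shift of Kalai and Vempala [12].

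*One stage.* Let $\pi$ be the current policy, and put $\epsilon(\pi)=(1-\gamma)L_{\mathcal R}(\pi)$. Let $\phi(s,a)$ be the normalized occupancy obtained by playing $a$ in $s$ and then following $\pi$. It is a probability vector on $\mathcal S\times\mathcal A$. Define

$$\Delta(s,a)=(1-\gamma)v^*_{\mathcal R}(s)-\langle\mathcal R,\phi(s,a)\rangle\ \in[0,\|\mathcal R\|_\infty].$$

For a decision rule $f$, write $\phi(s,f)$ and $\Delta(s,f)$ for the averages over $a\sim f(\cdot|s)$. Since the expert's actions are optimal,

$$\mathbb E_{\mu_E}[\Delta]=\gamma(1-\gamma)\,\nu^TP_{\pi_E}(v^*_{\mathcal R}-v^\pi_{\mathcal R})\le\gamma\,c_\nu(1)\,\epsilon(\pi).\tag{9}$$

For a multiset $X$ of states and an integer vector $b$, consider the linear system $\sum_{s\in X}\phi(s,f)\ge b$ in the decision rule $f$. Let $\Pi(X,b)$ be the solution returned by a fixed deterministic polynomial-time solver, which sees $X$ only through its multiplicities.

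Take a fresh batch $(s_i,a_i)_{i\le B}$. Draw a vector $\xi$ of independent exponential variables with mean $1/\tau$, where $\tau=(1-\gamma)/4$. In each state $s$, the new rule $\hat f$ plays the action distribution prescribed in $s$ by

$$\Pi\Big(\{s_1,\dots,s_B,s\},\ \Big\lfloor\sum_{i\le B}\phi(s_i,a_i)-\xi\Big\rfloor\Big).$$

The system is feasible: give $s$ any action and take the empirical action frequencies of the $B+1$ pairs. The next policy $\pi'$ plays $\hat f$ once and then follows $\pi$.

*Analysis of a stage.* Condition on $\pi$, and let $(s_{B+1},a_{B+1})$ be an independent demonstration. Put

$$X=\{s_1,\dots,s_{B+1}\},\qquad Y=\sum_{i\le B+1}\phi(s_i,a_i),\qquad f_\xi=\Pi(X,\lfloor Y-\xi\rfloor).$$

In $s_{B+1}$, the rule $\hat f$ coincides with $f_{\xi'}$, where $\xi'=\xi+\phi(s_{B+1},a_{B+1})$. Therefore

$$\begin{aligned}\mathbb E[\epsilon(\pi')]=\mathbb E[\Delta(s_{B+1},f_{\xi'})]&\overset{(a)}{\le}e^\tau\,\mathbb E[\Delta(s_{B+1},f_\xi)]\\&\overset{(b)}{=}\frac{e^\tau}{B+1}\,\mathbb E\sum_{i\le B+1}\Delta(s_i,f_\xi)\\&\overset{(c)}{\le}e^\tau\Big(\mathbb E_{\mu_E}[\Delta]+\frac{(1+1/\tau)\|\mathcal R\|_1}{B+1}\Big).\end{aligned}$$

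For (a), the shift is nonnegative with sum 1. So, given the pairs, the density of $\xi'$ is at most $e^\tau$ times that of $\xi$, and $\Delta\ge0$. Step (b) uses that $f_\xi$ is a symmetric function of the $B+1$ pairs. Step (c) uses $\sum_i\phi(s_i,f_\xi)\ge Y-\xi-1$ and $\mathcal R\ge0$.

Let $\chi=1-(1-\gamma)/10$. The hypothesis on $c_\nu(1)$ gives $e^\tau\gamma\,c_\nu(1)\le e^{-(1-\gamma)/4}\le\chi^2$. Also, $e^\tau(1+1/\tau)\le7H$.

To work in finite precision, sample the integer vector within total variation $1/(N+1)$. Round each $\hat f(\cdot|s)$ to a common denominator within the same distance. Each operation adds at most $\|\mathcal R\|_1/(N+1)$ to $\mathbb E[\epsilon(\pi')]$. With (9), we obtain

$$\mathbb E[\epsilon(\pi')]\le\chi^2\epsilon(\pi)+\frac{9H\|\mathcal R\|_1}{B+1}.$$

*All stages.* Start from the uniform policy, for which $\epsilon\le\|\mathcal R\|_1$, and run $J=\lceil5H\ln N\rceil$ stages. Number them backwards, the last being $i=0$. Give stage $i$ a batch of size $B_i=\lfloor N(1-\chi)\chi^i\rfloor$, possibly zero. These sizes sum to at most $N$. The final policy satisfies

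$$\mathbb E[\epsilon]\le\chi^{2J}\|\mathcal R\|_1+9H\|\mathcal R\|_1\sum_{i\ge0}\frac{\chi^{2i}}{N(1-\chi)\chi^i}\le\frac{(1+900H^3)\|\mathcal R\|_1}{N}.$$

The learner outputs the stationary policy with the same occupancy from $\nu$, whose loss is $H\epsilon$. It solves $JS$ linear systems, and the rounding keeps their bit length polynomial, so it is efficient. ∎
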